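# WHEN CAUCHY–SCHWARZ IS ENOUGH: CAPACITY OF MONOMIAL CERTIFICATES BY REPEATED HALVING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sum of monomials can be lowered to a single monomial without lowering its minimum on a given log-hull. For $J(m_0,m_1)=m_0^{-1}+m_1^{-1}$ and budget 3, every function in the chain

$$\frac1{m_0}+\frac1{m_1}\ \ge\ \frac12\big(m_0^{-1/2}+m_1^{-1/2}\big)^2\ \ge\ \frac18\big(m_0^{-1/4}+m_1^{-1/4}\big)^4\ \ge\ \cdots\ \longrightarrow\ \frac{2}{\sqrt{m_0m_1}}$$

has minimum $\sqrt2$ over the weighted geometric means of the integer schedules. We show that such a chain always exists. This proves the capacity theorem of Anonymous (2027), including attainment, for every sum of monomials and every finite domain. The chain needs one inequality, that a squared mean is at most the mean square, and one scalar limit. No gradient, Hessian, convexity criterion, or duality theorem is used. The first link of the chain also decides when the capacity gap vanishes.

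## 1 INTRODUCTION

A monomial lying below a risk $J$ on the whole positive orthant gives a lower bound for every batch schedule. The best such bound can miss the integer optimum: in the example above it is $\sqrt2$, while the best schedule has risk $3/2$. Anonymous (2027, Theorem 3.1), called the *source paper* below, identifies the best bound as the minimum of $J$ over the log-hull of the schedules.

The source proof takes the tangent to $\phi(z)=\log J(e^z)$ at a hull minimizer. It is brief because it calls on three facts:

- $\phi$ is convex, its Hessian being a covariance matrix.
- A differentiable convex function lies above its tangents.
- A constrained minimizer satisfies a first-order optimality condition.

Our question is *how little is needed when no such fact is taken for granted.*

**The halving principle.** Scale $J$ so that its hull minimum is $J(\mu)=1$, and replace $J(m)$ by $J(\sqrt{\mu m})^2$. Three observations give the theorem.

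1. **The value survives.** If $m$ is in the hull, so is $\sqrt{\mu m}$. The new function is therefore still at least 1 there.
2. **The function decreases.** This is Cauchy–Schwarz, and it holds on the whole orthant.
3. **The limit is a monomial.** Repeating the replacement turns the sum into a product.

**Why this matters.** The capacity theorem contains the weighted arithmetic–geometric mean (AM–GM) inequality as its one-schedule case (Section 4). Observations 2 and 3 are a classical proof of that special case. The general lower bound costs only Observation 1 in addition.

**Scope.** We prove the source paper's Theorem 3.1 together with its decision test, relaxation ordering, and equality criterion. Appendix A covers its general version, Theorem A.1. Its separate results on support budgets and SGD are not treated.

**Relation to prior work.** The capacity formulation and the example come from the source paper. In logarithmic coordinates the identity is also a case of the convex Mazur–Orlicz theorem of Sun (2017): a real-valued convex function on a vector space has an affine minorant with the same infimum on a given nonempty convex set. Simons (2018) proves that theorem from a Hahn–Banach-type result and an auxiliary sublinear functional. Murray et al. (2019, Theorem 6) obtain related certificates for exponential sums on convex sets from Fenchel duality.

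Our ingredients are classical. The limiting monomial is the *condensation* used in geometric programming (Duffin, 1970). Deriving AM–GM by repeatedly halving the order of a power mean appears in Hardy et al. (1952, Chapter II); see Vîjîitu (2026) for a recent discussion of the passage from Cauchy–Schwarz to AM–GM. After taking logarithms, the chain is an instance of the monotonicity of convex difference quotients (Rockafellar, 1970, Theorem 23.1), which also underlies the tangent inequality. What we add is the use of identity (3.2): at a hull minimizer, each power mean is a power of a value of $J$, so it carries the optimal bound down the chain. None of these references is needed to check the proof.

## 2 INTERFACE AND HULL GEOMETRY

Products, powers, and logarithms of vectors are taken in each coordinate. A *monomial* is a function $H(m)=\kappa\prod_i m_i^{\beta_i}$ on $\mathbb R^N_{++}$, with $\kappa>0$ and $\beta\in\mathbb R^N$. Let $D\subset\mathbb R^N_{++}$ be finite and nonempty, and let

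$$J=\sum_j T_j \tag{2.1}$$

be a finite nonempty sum of monomials. Write $J^*_{\rm int}=\min_D J$. In the source paper the $T_j$ are the nonzero terms $c_S\prod_{i\in S}m_i^{-1}$, and $D$ consists of the integer vectors with $m_i\ge\ell_i\ge1$ and $\sum_i m_i\le B$.

Put $P=\operatorname{conv}(\log D)$ and $\phi(z)=\log J(e^z)$. We work with the set of weighted geometric means of schedules,

$$G=e^P=\Big\{\prod_{d\in D}d^{\alpha_d}:\ \alpha_d\ge0,\ \sum_d\alpha_d=1\Big\}. \tag{2.2}$$

It is compact, contains $D$, and contains $p^{1-t}q^t$ whenever $p,q\in G$ and $0\le t\le1$. By the laws of exponents, every monomial $H$ commutes with weighted geometric means:

$$H\Big(\prod_k p_k^{\alpha_k}\Big)=\prod_k H(p_k)^{\alpha_k}\qquad\text{when }\sum_k\alpha_k=1. \tag{2.3}$$

## 3 THE CAPACITY FROM ONE CHAIN

The capacity is

$$L_{\rm fam}=\sup\Big\{\min_D H:\ H\text{ a monomial},\ H\le J\text{ on }\mathbb R^N_{++}\Big\}.$$

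**Theorem 3.1 (Exact capacity; Anonymous, 2027).** *The supremum is attained, and*

$$L_{\rm fam}=\min_G J=\exp\Big(\min_{z\in P}\phi(z)\Big). \tag{3.1}$$

*Proof.* Let $\mu$ minimize $J$ on $G$. All terms of (3.1) scale with $J$, so assume $J(\mu)=1$. For a monomial $H\le J$, the number $H(\mu)$ is a weighted geometric mean of values of $H$ on $D$. Hence $\min_D H\le H(\mu)\le1$.

Conversely, the weights $w_j=T_j(\mu)$ sum to 1. Put $r_j=T_j/w_j$. For $0<t\le1$ and $m\in\mathbb R^N_{++}$, applying (2.3) to each $T_j$ gives

$$J_t(m):=J(\mu^{1-t}m^t)^{1/t}=\Big(\sum_j w_j\,r_j(m)^t\Big)^{1/t}. \tag{3.2}$$

The first expression shows that $J_t\ge1$ on $G$. The second shows that, pointwise,

$$J=J_1\ \ge\ J_{1/2}\ \ge\ J_{1/4}\ \ge\ \cdots\ \longrightarrow\ H_*:=\prod_j r_j^{w_j}. \tag{3.3}$$

Indeed, each step is the Cauchy–Schwarz inequality $\big(\sum_j w_jr_j^{t/2}\big)^2\le\sum_j w_jr_j^t$. For the limit, $\log J_t$ is the difference quotient at $0$ of $t\mapsto\log\sum_j w_jr_j^t$, so it tends to $\sum_j w_j\log r_j$. Thus $H_*$ is a monomial with $H_*\le J$ everywhere and $H_*\ge1$ on $D$. □

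Attainment gives the source paper's decision test. Let $a(m)=J(m)/J^*_{\rm int}$ and $c=J^*_{\rm int}/L_{\rm fam}$, so that $a(m)c=J(m)/L_{\rm fam}$. For $\varepsilon\ge0$,

$$\boxed{\ \text{some monomial }H\le J\text{ has }J(m)\le(1+\varepsilon)\min_D H\iff a(m)c\le1+\varepsilon.\ } \tag{3.4}$$

**Relaxation ordering.** For a budget domain, let $L_{\rm cont}$ be the infimum of $J$ over positive real vectors with $\sum_i m_i\le B$. By AM–GM, each point of $G$ satisfies

$$\sum_i\prod_d d_i^{\alpha_d}\le\sum_d\alpha_d\sum_i d_i\le B.$$

Since $D\subseteq G$, we get $L_{\rm cont}\le L_{\rm fam}\le J^*_{\rm int}$. In the opening example $\mu=(\sqrt2,\sqrt2)$, and the three values are $4/3<\sqrt2<3/2$.

**Equality geometry.** The gap vanishes exactly when some schedule matches the hull minimizer term by term:

$$\boxed{\ L_{\rm fam}=J^*_{\rm int}\iff\text{some }d\in D\text{ has }T_j(d)=T_j(\mu)\text{ for all }j.\ } \tag{3.5}$$

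Summing over $j$ proves sufficiency. For necessity, normalize as above and take $d\in D$ with $J(d)=1$. Then $1=J_1(d)\ge J_{1/2}(d)\ge1$, so

$$\sum_j w_j\Big(\sqrt{r_j(d)}-1\Big)^2=J_1(d)-2\sqrt{J_{1/2}(d)}+1=0.$$

Hence every $r_j(d)$ equals 1.

For reciprocal interfaces, (3.5) says that the numbers $\mathbf 1_S^\top(\log d-\log\mu)$ vanish for all active $S$. The source paper uses a Kullback–Leibler identity to obtain two conditions, which say that these numbers are all equal and have weighted mean zero. The two criteria therefore agree.

## 4 WHAT THE CHAIN REMOVES

Table 1 compares three routes to the lower bound. The middle route is the natural shortcut through geometric programming, in which the tangent is written as a condensation. All three share the choice of $\mu$ and the one-line upper bound.

Table 1: Inputs needed to verify the optimal certificate.

| route | validity on the orthant | value on $D$ | differentiation |
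|---|---|---|---|
| source paper | variance $\ge0$, so the Hessian is positive semidefinite, so $\phi$ is convex, so tangents lie below it | first-order optimality | gradient and Hessian of $\phi$ |
| condensation | weighted AM–GM, with its own proof | first-order optimality | one scalar derivative |
| halving | variance $\ge0$ at each step | $J_t\ge1$ by definition | one scalar derivative |

The first two routes prove validity and value by separate arguments. In the third, both properties hold along one sequence and pass to its limit together. The two facts that this route needs, nonnegativity of a variance and one first derivative, are already used inside the source argument.

**What cannot be removed.** The optimal monomial is unique. If $H$ is optimal, then

$$J(\mu)=\min_D H\le H(\mu)\le J(\mu).$$

So the nonnegative smooth function $\log J-\log H$ vanishes at $\mu$, and so do its partial derivatives. This fixes the exponents and the coefficient of $H$. In particular, $H_*$ is the source paper's tangent certificate, and proofs can differ only in how they reach it.

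Now take $D=\{(1,\dots,1)\}$ and $J(m)=\sum_i w_i/m_i$, with positive weights summing to 1. The same argument forces $H(m)=\prod_i m_i^{-w_i}$. Theorem 3.1 then asserts

$$\prod_i m_i^{-w_i}\le\sum_i w_i\,m_i^{-1}\qquad\text{for all }m\in\mathbb R^N_{++},$$

which is weighted AM–GM. Any proof of the theorem must therefore be strong enough to give that inequality. The chain (3.3) proves it along the way.

**Limitations.** Neither the theorem nor its certificate is new. For a reader who grants the three convex-analytic facts in Section 1, the source proof is about as long as ours. The simplification is that a proof of that length now includes everything it relies on.

## REFERENCES

Anonymous. When batch schedules cannot be certified: Capacity of globally valid monomial certificates on integer log-hulls. Under review at ICLR, 2027.

R. J. Duffin. Linearizing geometric programs. *SIAM Review*, 12:211–227, 1970.

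G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, second edition, 1952.

Riley Murray, Venkat Chandrasekaran, and Adam Wierman. Signomial and polynomial optimization via relative entropy and partial dualization. arXiv:1907.00814, 2019.

R. Tyrrell Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

Stephen Simons. Bootstrapping the Mazur–Orlicz–König theorem and the Hahn–Banach Lagrange theorem. *Journal of Convex Analysis*, 25(2):691–699, 2018. Preprint: arXiv:1512.08020.

Chuanfeng Sun. The Mazur–Orlicz theorem for convex functionals. *Journal of Convex Analysis*, 24(3):763–768, 2017.

Viorel Vîjîitu. Cauchy–Schwarz' inequality and beyond. *Elemente der Mathematik*, 81:29–33, 2026.

## A THE GENERAL FORMULATION

Theorem A.1 of the source paper replaces the form (2.1) by a convexity hypothesis. The same chain applies, with that hypothesis in place of Cauchy–Schwarz.

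**Theorem A.1 (General objectives).** *Let $D\subset\mathbb R^N_{++}$ be finite and nonempty. Let $J>0$ be such that $\phi(z)=\log J(e^z)$ is convex and differentiable on $\mathbb R^N$. Then $L_{\rm fam}=\exp\min_P\phi$. For any minimizer $z_*$ of $\phi$ on $P$, this value is attained by*

$$H_*(m)=\exp\{\phi(z_*)+\nabla\phi(z_*)^\top(\log m-z_*)\}.$$

*Proof.* Put $\mu=e^{z_*}$ and scale so that $J(\mu)=1$. The upper bound in Theorem 3.1 and the bound $J_t(m):=J(\mu^{1-t}m^t)^{1/t}\ge1$ on $G$ did not use (2.1). With $v=\log m-z_*$,

$$\log J_t(m)=\frac{\phi(z_*+tv)}{t}.$$

Since $\phi(z_*)=0$, convexity gives $\phi(z_*+tv/2)\le\frac12\phi(z_*+tv)$, that is, $J_{t/2}\le J_t$. By the definition of the derivative, $J_t\to H_*$ pointwise as $t\to0$. Hence $H_*\le J$ everywhere and $H_*\ge1$ on $D$. □
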